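\documentclass{amsart}
\usepackage{amssymb}

\DeclareMathOperator{\Symm}{Symm}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Tr}{Tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\numberwithin{equation}{section}

\begin{document}

\title[Geodesics in the Deep Linear Network: Short Proofs]{Geodesics in the Deep Linear Network:\\ Short Proofs and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Chen gave differential equations for the geodesics of the deep linear network metric, and a closed formula for special endpoints. We derive the equations in full generality from the product rule. The closed formula is false as stated. Using the Cauchy-Schwarz inequality in place of Riemannian submersion, we show that at depth at least two it gives a geodesic from $A$ to $B$ exactly when $A^TA$ and $B^TB$ commute.
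\end{abstract}

\maketitle

\section{Introduction}
We write $\mathbb{M}_d$ for the real $d\times d$ matrices, with inner product $\langle Y,Z\rangle=\Tr(Y^TZ)$, norm $\|\cdot\|$, and entrywise product $\circ$. Inside $\mathbb{M}_d$ lie the invertible matrices $\mathfrak{M}_d$, the symmetric matrices $\Symm_d$, the positive definite cone $\mathbb{P}_d$, and the orthogonal group $O_d$.

\subsection{The Deep Linear Network}
A deep linear network (DLN) of depth $N$ represents a matrix as a product of $N$ layers,
\begin{equation}
X=\phi(\mathbf{W})=W_N\cdots W_1,\qquad \mathbf{W}=(W_N,\ldots,W_1)\in\mathbb{M}_d^N.
\end{equation}
It is trained by the Euclidean gradient flow of a loss that depends only on $X$. Arora, Cohen, and Hazan used this model to study the effect of depth on optimization \cite{ACH}.

\subsection{Balancedness and Riemannian Geometry}
Training preserves the relations
\begin{equation}\label{eq:balanced}
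W_{p+1}^TW_{p+1}=W_pW_p^T,\qquad 1\le p\le N-1.
\end{equation}
Their solutions with invertible layers form the balanced manifold $\mathcal{M}$, which inherits a metric $\iota$ from the Euclidean space $\mathbb{M}_d^N$. For balanced networks, $X$ follows a gradient flow of its own \cite{BRTW}, in the metric on $\mathfrak{M}_d$ given by
\begin{equation}\label{eq:metric}
\|Z\|_{g^N}^2=\langle Z,\mathcal{A}_{N,X}^{-1}(Z)\rangle,\qquad
\mathcal{A}_{N,X}(P)=\sum_{p=1}^N(XX^T)^{\frac{N-p}{N}}P(X^TX)^{\frac{p-1}{N}}.
\end{equation}
Menon and Yu proved that $\phi:(\mathcal{M},\iota)\to(\mathfrak{M}_d,g^N)$ is a Riemannian submersion \cite[Theorem 8]{MY}.

Chen states two main results on the geodesics of $g^N$. The first, \cite[Theorem 2.1]{Chen}, is a system of ODEs, obtained from the differential of the matrix functional calculus and two computational lemmas. The second, \cite[Theorem 2.3]{Chen}, concerns endpoints whose left and right singular vectors differ by the same orthogonal matrix. It asserts that (1) they have lifts joined by a line segment in $\mathcal{M}$, and (2) the image of this segment under $\phi$ is a geodesic. The argument combines a criterion for lines to lie in $\mathcal{M}$, the submersion theorem, a basis for the horizontal space, and the theorem that horizontal geodesics project to geodesics. We know of no other proof of either result.

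We prove the first result and assertion (1) at full strength, without these tools. Assertion (2) cannot be proved at full strength, because it is false for every $N\ge2$ and $d\ge2$. We prove it for exactly those endpoints for which it is true. We have not seen the failure recorded elsewhere.

Our treatment of (2) is closest to the work of Hiai and Petz on kernel metrics, a class that contains the restriction of $g^N$ to $\mathbb{P}_d$. They pull such metrics back along matrix functions, identify those that become Euclidean, and compare kernels entry by entry \cite[Theorems 1.3 and 2.1, Section 4]{HP}. Lemma \ref{lem:defect} below is a comparison of this kind. We use it to decide, in both directions, whether Chen's curve is a geodesic.

\section{Main Results}
A geodesic is a critical point of the action among paths with the same endpoints (Section \ref{sec:review}). For a positive diagonal matrix $\Lambda=\diag(\lambda_1,\ldots,\lambda_d)$, the divided differences of $x^\alpha$ form the symmetric matrix
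\begin{equation}
f^{[1]}_\alpha(\Lambda)_{ij}=
\begin{cases}
\dfrac{\lambda_i^\alpha-\lambda_j^\alpha}{\lambda_i-\lambda_j}, & \lambda_i\ne\lambda_j,\\[2mm]
\alpha\lambda_i^{\alpha-1}, & \lambda_i=\lambda_j.
\end{cases}
\end{equation}

\begin{theorem}[Chen's Geodesic Equations]\label{thm:ode}
Let $X:[0,1]\to\mathfrak{M}_d$ be a $C^1$ path with $X(0)=A$ and $X(1)=B$, and at each time let $X=U\Sigma V^T$ be any singular value decomposition (SVD). Then $X$ is a geodesic of $g^N$ if and only if there is a $C^1$ path $P$ in $\mathbb{M}_d$ such that
\begin{equation}\label{eq:ode}
\begin{aligned}
\dot X&=\mathcal{A}_{N,X}(P),\\
\dot P&=-U\sum_{p=1}^N\left(\left[f^{[1]}_{\frac{N-p}{N}}(\Sigma^2)\circ M_1\right]\Sigma+\Sigma\left[f^{[1]}_{\frac{p-1}{N}}(\Sigma^2)\circ M_2\right]\right)V^T,
\end{aligned}
\end{equation}
where $M_1=\tilde P\Sigma^{\frac{2(p-1)}{N}}\tilde P^T$, $M_2=\tilde P^T\Sigma^{\frac{2(N-p)}{N}}\tilde P$, and $\tilde P=U^TPV$.
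\end{theorem}

The metric $g^1$ is Euclidean, so for the explicit solutions we take $N\ge2$. They come from comparing $g^N$ with a flat metric in the coordinate $S=X^{1/N}$ on $\mathbb{P}_d$. For $S\in\mathbb{P}_d$ and $Y\in\Symm_d$, define the \emph{defect}
\begin{equation}\label{eq:defect}
D(S,Y)=N\|Y\|^2-\left\|\frac{d}{d\varepsilon}\Big|_{\varepsilon=0}(S+\varepsilon Y)^N\right\|_{g^N}^2,
\end{equation}
where the second norm is taken at the point $S^N$.

\begin{lemma}[The Defect]\label{lem:defect}
Let $N\ge2$.
\begin{enumerate}
\item $D(S,Y)\ge0$, with equality if and only if $SY=YS$.
\item $D(cS,cY+bS)=c^2D(S,Y)$ for all $c>0$ and $b\in\mathbb{R}$.
\end{enumerate}
\end{lemma}

Now fix SVDs $A=U\Sigma V^T$ and $B=\tilde U\tilde\Sigma\tilde V^T$ of two points of $\mathfrak{M}_d$.

\begin{theorem}[Explicit Geodesics, Sharp Form]\label{thm:explicit}
Let $N\ge2$, and suppose that $\tilde U=UQ$ and $\tilde V=VQ$ for some $Q\in O_d$. Put
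\begin{equation}
S_0=\Sigma^{\frac1N},\qquad S_1=Q\tilde\Sigma^{\frac1N}Q^T,\qquad S(t)=(1-t)S_0+tS_1.
\end{equation}
\begin{enumerate}
\item The line segment $x(t)=(US(t),S(t),\ldots,S(t),S(t)V^T)$, $0\le t\le1$, is a geodesic of $(\mathcal{M},\iota)$ from a point of $\phi^{-1}(A)$ to a point of $\phi^{-1}(B)$.
\item Its image
\begin{equation}\label{eq:curve}
X(t)=US(t)^NV^T
\end{equation}
is a geodesic of $(\mathfrak{M}_d,g^N)$ if and only if $A^TA$ and $B^TB$ commute.
\end{enumerate}
\end{theorem}

\begin{remark}
Grouped as $(US)\,S^{N-2}\,(SV^T)$, Equation \ref{eq:curve} is the three-factor formula of \cite[Theorem 2.3(2)]{Chen}, where no commutation hypothesis is made. Section \ref{sec:bw} gives a $2\times2$ counterexample that can be checked by hand, and Remark \ref{rem:gap} locates the error.
\end{remark}

\begin{remark}
Any $A,B\in\mathbb{P}_d$ satisfy the hypothesis of Theorem \ref{thm:explicit}, with $V=U$ and $\tilde V=\tilde U$. Hence, for $N\ge 2$,
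\[
\left((1-t)A^{1/N}+tB^{1/N}\right)^N
\]
is a geodesic if and only if $AB=BA$. In particular, the formula for diagonal endpoints in \cite[Remark 2.5]{Chen} is correct.
\end{remark}

The proofs of the two theorems are independent of each other. Both use only the elementary facts in Section \ref{sec:review}.

\section{Proofs}
\subsection{Geodesics Review}\label{sec:review}
We write $\delta$ for the derivative at $\varepsilon=0$ along a one-parameter family. Let $\Lambda$ be positive diagonal and $k\ge0$ an integer. For a family of matrices $S$ passing through $\Lambda$, the product rule gives
\begin{equation}\label{eq:product}
\delta(S^k)=f^{[1]}_k(\Lambda)\circ\delta S,\qquad
f^{[1]}_k(\Lambda)_{ij}=\sum_{m=0}^{k-1}\lambda_i^m\lambda_j^{k-1-m}.
\end{equation}
For $k=N$ these entries are positive. So the bijection $S\mapsto S^N$ of $\mathbb{P}_d$ has invertible differential at diagonal points, and by orthogonal conjugation at all points. The $N$-th root is therefore smooth, and so is $X\mapsto\mathcal{A}_{N,X}$.

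For $U,V\in O_d$, Equation \ref{eq:metric} gives directly
\begin{gather}
\mathcal{A}_{N,UXV^T}(UPV^T)=U\mathcal{A}_{N,X}(P)V^T,\qquad
\mathcal{A}_{N,X^T}(P^T)=\mathcal{A}_{N,X}(P)^T,\label{eq:symmetry}\\
\mathcal{A}_{N,\Lambda^N}(P)=f^{[1]}_N(\Lambda^2)\circ P.\label{eq:diagonal}
\end{gather}
The last identity is the known diagonalization of $\mathcal{A}_{N,X}$; see \cite{Menon,MY}. It follows that $\mathcal{A}_{N,X}$ is self-adjoint and positive definite, and that $X\mapsto UXV^T$ and $X\mapsto X^T$ are isometries of $g^N$.

The action of a $C^1$ path in $\mathfrak{M}_d$ is
\begin{equation}
\mathcal{E}[X]=\frac12\int_0^1\|\dot X\|_{g^N}^2\,dt.
\end{equation}
The path is a geodesic if $\delta\mathcal{E}[X+\varepsilon Z]=0$ for every $C^1$ path $Z$ in $\mathbb{M}_d$ with $Z(0)=Z(1)=0$. We recall Hamilton's form of this condition. Put $H(X,P)=\frac12\langle P,\mathcal{A}_{N,X}(P)\rangle$, and along the path let $P=\mathcal{A}_{N,X}^{-1}(\dot X)$. Since $\delta(\mathcal{A}^{-1})=-\mathcal{A}^{-1}(\delta\mathcal{A})\mathcal{A}^{-1}$,
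\begin{equation}
\delta\mathcal{E}[X+\varepsilon Z]=\int_0^1\left(\langle P,\dot Z\rangle-\langle\nabla_XH(X,P),Z\rangle\right)dt.
\end{equation}
By the fundamental lemma of the calculus of variations, $X$ is a geodesic if and only if $P$ is $C^1$ and
\begin{equation}\label{eq:hamilton}
\dot X=\mathcal{A}_{N,X}(P),\qquad \dot P=-\nabla_XH(X,P).
\end{equation}
These equations conserve $2H=\langle P,\dot X\rangle=\|\dot X\|_{g^N}^2$.

\subsection{A Counterexample in the Bures-Wasserstein Geometry}\label{sec:bw}
This example is not needed for the proofs, but it checks Theorem \ref{thm:explicit} independently. For $N=2$ and $X\in\mathbb{P}_d$ we have $\mathcal{A}_{2,X}(P)=XP+PX$, so $g^2$ restricts to a constant multiple of the Bures-Wasserstein metric \cite{BJL}. For the positive definite endpoints
\[
A=\begin{pmatrix}4&0\\0&1\end{pmatrix},\qquad B=\begin{pmatrix}5&3\\3&2\end{pmatrix},
\]
Equation \ref{eq:curve} reads
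\[
X(t)=\begin{pmatrix}2&t\\t&1\end{pmatrix}^2=\begin{pmatrix}4+t^2&3t\\3t&1+t^2\end{pmatrix}.
\]
Solving $XP+PX=\dot X$ at the two ends gives
\[
P(0)=\frac15\begin{pmatrix}0&3\\3&0\end{pmatrix},\qquad
P(1)=\frac17\begin{pmatrix}-4&9\\9&-10\end{pmatrix}.
\]
The squared speed $\langle P,\dot X\rangle$ is $18/5$ at $t=0$ and $26/7$ at $t=1$, so $X$ is not a geodesic.

Nor is $X$ a reparameterization of the Bures-Wasserstein geodesic, which by \cite{BJL} is
\[
(1-t)^2A+t^2B+t(1-t)C,\qquad C=(AB)^{1/2}+(BA)^{1/2}=\frac1{\sqrt{26}}\begin{pmatrix}44&15\\15&8\end{pmatrix}.
\]
Its diagonal entries differ by more than $3$ for $0<t<1$, while those of $X(t)$ always differ by exactly $3$.

\subsection{General Equations from the Product Rule}
Like \cite{Chen}, we start from Hamilton's equations. The computation shortens because $H$ is a polynomial in $L=(XX^T)^{1/N}$ and $R=(X^TX)^{1/N}$:
\begin{equation}\label{eq:H}
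2H=\sum_{p=1}^N\Tr\left(P^TL^{N-p}PR^{p-1}\right).
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:ode}]
By Equation \ref{eq:hamilton}, we need only compute $\nabla_XH$ at a given point. Equation \ref{eq:symmetry} gives $\nabla_XH(X,P)=U\,\nabla_XH(\Sigma,\tilde P)\,V^T$, so we may assume $U=V=I$. Then $L=R=\Sigma^{2/N}$. Vary $X$ in the direction $Z$ with $P$ fixed. Comparing Equation \ref{eq:product} for the exponents $k$ and $N$, and using $L^N=XX^T$ and $R^N=X^TX$, we get
\[
\delta(L^k)=F_k\circ(Z\Sigma+\Sigma Z^T),\qquad \delta(R^k)=F_k\circ(\Sigma Z+Z^T\Sigma).
\]
Here $F_k$ is the entrywise quotient of $f^{[1]}_k(\Sigma^{2/N})$ by $f^{[1]}_N(\Sigma^{2/N})$, which is $f^{[1]}_{k/N}(\Sigma^2)$. The matrices $F_k$, $M_1=PR^{p-1}P^T$, and $M_2=P^TL^{N-p}P$ are symmetric, so Equation \ref{eq:H} gives
\begin{align*}
\delta H&=\frac12\sum_{p=1}^N\left(\langle M_1,\delta(L^{N-p})\rangle+\langle M_2,\delta(R^{p-1})\rangle\right)\\
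&=\sum_{p=1}^N\big\langle (F_{N-p}\circ M_1)\Sigma+\Sigma(F_{p-1}\circ M_2),\,Z\big\rangle.
\end{align*}
Thus Equation \ref{eq:hamilton} is Equation \ref{eq:ode}.
\end{proof}

The formula for $\delta(L^k)$ is the case of rational powers in the Daleckii-Krein formula, which \cite{Chen} quotes in general form from \cite{Bhatia}.

\subsection{Explicit Solutions from Cauchy-Schwarz}

\begin{proof}[Proof of Lemma \ref{lem:defect}]
By Equation \ref{eq:symmetry}, $D$ is unchanged when $S$ and $Y$ are conjugated by the same orthogonal matrix. So let $S=\Lambda$ be diagonal. Equations \ref{eq:product} and \ref{eq:diagonal} give
\begin{equation}
D(\Lambda,Y)=\sum_{i,j}\kappa_{ij}Y_{ij}^2,\qquad
\kappa_{ij}=N-\frac{(1+r+\cdots+r^{N-1})^2}{1+r^2+\cdots+r^{2(N-1)}},\quad r=\frac{\lambda_i}{\lambda_j}.
\end{equation}
By Cauchy-Schwarz, $\kappa_{ij}\ge0$, and since $N\ge2$, equality holds exactly when $r=1$. Hence $D\ge0$, and $D=0$ exactly when $(\lambda_i-\lambda_j)Y_{ij}=0$ for all $i,j$. This is (1). For (2), note that $\kappa_{ij}$ is unchanged when $\Lambda$ is scaled, and that $\kappa_{ii}=0$.
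\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:explicit}]
(1) By convexity $S(t)\in\mathbb{P}_d$, so the layers of $x(t)$ are invertible. Both sides of Equation \ref{eq:balanced} equal $S(t)^2$, so $x(t)\in\mathcal{M}$. Also $\phi(x(0))=U\Sigma V^T=A$ and $\phi(x(1))=UQ\tilde\Sigma Q^TV^T=B$. An affinely parameterized segment minimizes the action among all paths in $\mathbb{M}_d^N$ with its endpoints, and hence among those in $\mathcal{M}$.

(2) Since $A^TA=VS_0^{2N}V^T$ and $B^TB=VS_1^{2N}V^T$, these two matrices commute if and only if $K=S_0S_1-S_1S_0$ is zero. Moreover, $S\dot S-\dot SS=K$ for all $t$. After the isometry $X\mapsto U^TXV$, we may take $X=S^N$. By the definition of $D$, every $C^1$ path $T$ in $\mathbb{P}_d$ satisfies
\begin{equation}\label{eq:split}
\mathcal{E}[T^N]=\frac N2\int_0^1\|\dot T\|^2\,dt-\frac12\int_0^1D(T,\dot T)\,dt.
\end{equation}
The line $T=S$ is a critical point of the first integral, so only the second matters.

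Suppose $K=0$. By Lemma \ref{lem:defect}(1), the second integral attains its minimum value $0$ at $T=S$, so $S$ is critical for it too. Let $Z$ be a $C^1$ path vanishing at both ends. If $Z$ is symmetric, taking $T=(X+\varepsilon Z)^{1/N}$ in Equation \ref{eq:split} shows that $\delta\mathcal{E}[X+\varepsilon Z]=0$. If $Z$ is skew symmetric, transposition gives $\mathcal{E}[X+\varepsilon Z]=\mathcal{E}[X-\varepsilon Z]$, with the same conclusion. The first variation is linear in $Z$, so $X$ is a geodesic.

Suppose $K\ne0$, and take $T=(1+\varepsilon\eta)S$ with $\eta(t)=t(1-t)$. By Lemma \ref{lem:defect}, we have $D(T,\dot T)=(1+\varepsilon\eta)^2D(S,\dot S)$ and $D(S,\dot S)>0$. Therefore
\[
\delta\mathcal{E}[T^N]=-\int_0^1\eta\,D(S,\dot S)\,dt<0,
\]
and $X$ is not a geodesic.
\end{proof}

The use of transposition is an instance of the classical fact that the fixed set of an isometry is totally geodesic.

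\begin{remark}\label{rem:gap}
The argument in \cite{Chen} fails because $\dot x$ is not horizontal when $K\ne0$. As $K$ is skew symmetric, replacing $(W_2,W_1)$ by $(W_2e^{-\varepsilon K},e^{\varepsilon K}W_1)$ preserves both $\mathcal{M}$ and $\phi$. So $v=(0,\ldots,0,-W_2K,KW_1)$ is a vertical vector at $x(t)$. However,
\[
\iota(\dot x,v)=\langle\dot S,KS-SK\rangle=\Tr\big(K(S\dot S-\dot SS)\big)=-\|K\|^2.
\]
The description of the horizontal space in \cite[Lemma 3.11]{Chen} includes $\dot x(0)$, and is therefore incorrect. The submersion theorem of \cite{MY} is not affected.
\end{remark}

\begin{remark}\label{rem:shortest}
In Theorem \ref{thm:explicit}(2), ``geodesic'' cannot be replaced by ``shortest path.'' We adapt an example that Nakagawa gave for another kernel metric \cite[Example 3.2]{Nakagawa}. Let $N\ge3$, $s=1/20$, $A=\diag(1,s^N)$, and $B=\diag(s^N,1)$. The geodesic in Equation \ref{eq:curve} has squared speed $2N(1-s)^2>5$. Conjugating $A$ by the rotation through the angle $\pi t/2$ gives another path from $A$ to $B$. By Equations \ref{eq:symmetry} and \ref{eq:diagonal}, its squared speed is
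\[
\frac{\pi^2}{2}\cdot\frac{(1-s^N)^2}{1+s^2+\cdots+s^{2(N-1)}}<5.
\]
\end{remark}

\section{Open Problems}
Chen asks for solutions of Equation \ref{eq:ode} with arbitrary endpoints \cite[Section 4]{Chen}. Theorem \ref{thm:explicit} reopens this question for noncommuting positive definite endpoints when $N\ge3$. For commuting endpoints, Remark \ref{rem:shortest} raises the problem of deciding exactly when the geodesic in Equation \ref{eq:curve} is a shortest path. For kernel metrics defined by means, it suffices that the eigenvalues of the endpoints be ordered alike in a common eigenbasis \cite[Proposition 3.4]{Nakagawa}. That result is a corrected form of \cite[Theorem 1.1]{HP2}, where the same curves between commuting positive definite matrices already appear.

\end{document}
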